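# Refining the dictionary in data-driven nonlinear predictive control: a square-root threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the robust data-driven predictive controller of Alsalti et al. for feedback linearizable systems when its dictionary of $r$ basis functions is refined, so that the approximation error $\varepsilon^*$ tends to zero. With predicted outputs confined to a box, we prove practical exponential stability with constants independent of the dictionary and without persistency of excitation. For suitable noise-free data of length $O(r)$, the ultimate bound is $O(\sqrt r\,\varepsilon^*)$ once this quantity is small. We then show that $\sqrt r\,\varepsilon^*$ marks a threshold for a class of systems of relative degree one, with spline dictionaries and long noise-free random experiments. If $\sqrt r\,\varepsilon^*\to0$, the ultimate bound tends to zero. If $\sqrt r\,\varepsilon^*\to\infty$ and the density of the exciting input has its unique maximum at zero, the computed input tends to zero. This happens for every measurement and every choice of regularization weights, although $\varepsilon^*\to0$.

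## 1. Introduction

The fundamental lemma of Willems et al. (2005) allows a Hankel matrix of measured data to replace the model in predictive control (Coulson et al., 2019; Berberich et al., 2021). Alsalti et al. (2022a,b) carried this approach over to feedback linearizable systems by evaluating a dictionary of basis functions along the data. They proved practical stability for small approximation error and noise, provided that the basis functions are persistently exciting. The obvious way to reduce the approximation error is to use more basis functions. *Does the controller improve when the dictionary is refined?*

Their theorem does not decide this. Its constants depend on the dictionary, and full polynomial or spline dictionaries are never persistently exciting (Remark 1). Later guarantees for direct schemes also concern a fixed representation with a sufficiently small error (Taghieh and Park, 2026; Liu et al., 2026), while Bold et al. (2026) treat identified models. Lazar (2023) and de Jong et al. (2025) relate direct and indirect schemes for a given basis. The latter observe that the optimizer often returns the zero input when the regularizer is omitted. We find that refinement can produce this behavior under every quadratic regularization weight.

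This paper makes three contributions. First, we prove a stability theorem for arbitrary relative degrees and noisy data, with constants that do not depend on the dictionary (Theorem 1). For suitable noise-free data it gives convergence whenever $\sqrt r\,\varepsilon^*\to0$. Second, we consider splines of order $q$ and a class of systems with $m$ inputs and relative degree one, excited by random inputs (Theorem 2). The scheme converges if $q>m$. If $q<m$, its predictions approach a set determined by the stage cost and the data density alone, whatever is measured and however the scheme is tuned. Third, we give a system with three inputs for which cubic splines succeed and multilinear splines fail.

## 2. Preliminaries

### 2.1 Notation

The Euclidean norm is $\|\cdot\|$, and $z_{[a,b]}$ stacks $z_a,\dots,z_b$. Norms of functions carry the name of the space. The letters $C,c$ denote positive constants that may change from line to line. They never depend on the dictionary (apart from the spline order), the data or the regularization weights. We write $a\asymp b$ if $cb\le a\le Cb$.

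### 2.2 Feedback linearizable systems and dictionaries

Consider a system with $m$ inputs and $m$ outputs in the normal form
$$\Xi_{k+1}=\mathcal A\Xi_k+\mathcal B\Phi(u_k,\Xi_k),\qquad y_k=\mathcal C\Xi_k. \tag{1}$$
The matrices are in block-Brunovsky form, and $\Xi_k\in\mathbb R^n$ stacks $y_{i,[k,k+d_i-1]}$ for $i=1,\dots,m$. Thus $y_{i,k+d_i}=\phi_i(u_k,\Xi_k)$. Let $d=\max_i d_i$. We assume that $\Phi(0,0)=0$, that $\Phi(\cdot,\Xi)$ has an inverse $\gamma(\Xi,\cdot)$, and that $\Phi$ and $\gamma$ are locally Lipschitz.

Let $\mathcal U$ be a compact neighborhood of $0$ and let $\mathcal X=[-b,b]^n$. Put $\Omega=\mathcal U'\times\mathcal X$, where $\mathcal U'$ is a compact set containing $\mathcal U$ and $\gamma(\mathcal X,[-b,b]^m)$.

**Assumption 1.** The dictionary $\Psi:\Omega\to\mathbb R^r$ is Lipschitz, and $\|\Phi-\mathcal G\Psi\|_\infty\le\varepsilon^*$ on $\Omega$ for some matrix $\mathcal G$ and some $\varepsilon^*>0$. The offline trajectory lies in $\Omega$. Each measured output entry has error at most $w^*$.

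Measurements are clipped to $[-b,b]$. This does not increase the error of an output in that interval.

### 2.3 The robust predictive control scheme

Fix a horizon $L\ge d$. A *window* $z$ consists of inputs $u_{[-d,L-1]}$ and outputs $y_{i,[-d,L+d_i-1]}$. It defines states $\Xi_{-d},\dots,\Xi_L$, but need not satisfy (1). Its lifting and its residual are
$$\Lambda(z)=\begin{bmatrix}(\Psi(u_k,\Xi_k))_{k=-d}^{L-1}\\ \Xi_{[-d,L]}\end{bmatrix},\qquad e(z)=\big(y_{i,k+d_i}-\phi_i(u_k,\Xi_k)\big)_{i,k}.$$
Let $\mathcal Z$ be the set of windows with inputs in $\mathcal U$ and output entries in $[-b,b]$. Let $\mathcal Z_0=\{z\in\mathcal Z:e(z)=0\}$ be the trajectories among them.

The liftings of the $T$ consecutive windows of the offline trajectory form the columns of a stacked Hankel matrix $H$. Its measured version is $\tilde H$. For $\lambda_\alpha,\lambda_\sigma>0$ and $s\in[0,\infty]$, define
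$$\mathcal R(z)=\min_{\alpha,\sigma}\Big\{\lambda_\alpha\|\alpha\|^2+\lambda_\sigma\|\sigma\|^2:\ \Lambda(z)+\sigma=\tilde H\alpha,\ \ \|\sigma\|_\infty\le s(1+\|\alpha\|_1)\Big\},$$
with $\min\emptyset=\infty$. Let $\ell(u,y)=\|u\|_R^2+\|y\|_Q^2$, where $Q,R\succ0$. At times $t=0,d,2d,\dots$, the controller solves
$$J_t^*=\min_{\bar z\in\mathcal Z}\ \sum_{k=0}^{L-1}\ell(\bar u_k,\bar y_k)+\mathcal R(\bar z), \tag{2}$$
subject to $\bar\Xi_L=0$ and to $(\bar u,\bar y)_{[-d,-1]}$ being the last $d$ inputs and measured outputs. It then applies $\bar u^*_{[0,d-1]}$ from any global minimizer.

This is the robust scheme of Alsalti et al. (2022a), with their factor $\max\{\varepsilon^*,w^*\}$ absorbed into $\lambda_\alpha$. We have added the output box so that Assumption 1 applies to predictions, and made the slack bound a parameter. For noise-free data their choice is $s=\varepsilon^*\|\mathcal G^\dagger\|_\infty$.

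**Remark 1.** Suppose that the span of $\Psi$ contains a nonzero constant, or two entries $y_{i,k},y_{i,k+1}$ of $\Xi_k$. Then a nontrivial combination of $\Psi(u_k,\Xi_k)$ equals a combination of $\Psi(u_{k+1},\Xi_{k+1})$ for all $k$. No experiment makes such a dictionary persistently exciting of order two.

## 3. Predictive control with growing dictionaries

### 3.1 Dictionary-independent stability

In place of persistency of excitation we use the index
$$\kappa=T\sup_{z\in\mathcal Z_0}\min\{\|\alpha\|^2:H\alpha=\Lambda(z)\}.$$
It does not require full row rank and is invariant under a change of basis. The same quantity appears in optimal design (Kiefer and Wolfowitz, 1960) and least-squares approximation (Cohen et al., 2013).

Let $K\ge1$ be such that changing the outputs of a window in $\Omega$ by at most $w$ per entry changes its lifting by at most $Kw$ in norm. For $\mu\ge1$, put
$$\bar g=1+\|\mathcal G\|_2,\qquad \eta=\varepsilon^*+\bar gKw^*,\qquad \rho=\mu(1+\kappa)\eta^2,$$
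and choose
$$\lambda_\alpha=\mu T\eta^2,\qquad\lambda_\sigma=\mu\bar g^2,\qquad s\ge Kw^*. \tag{3}$$

**Lemma 1.** *Let Assumption 1 and (3) hold, and let $\kappa<\infty$.*

*(i) If $\tilde z\in\mathcal Z$ arises from some $z\in\mathcal Z_0$ by changing output entries by at most $w^*$, then $\mathcal R(\tilde z)\le C\rho$.*

*(ii) Every $z\in\mathcal Z$ satisfies $\|e(z)\|^2\le C(\eta^2+\mathcal R(z)/\mu)$.*

*Proof.* (i) Choose $\alpha$ with $H\alpha=\Lambda(z)$ and $\|\alpha\|_1^2\le T\|\alpha\|^2\le\kappa$. Then $\sigma=\tilde H\alpha-\Lambda(\tilde z)$ satisfies $\|\sigma\|\le Kw^*(1+\|\alpha\|_1)$. This pair is feasible and costs at most $\mu\eta^2\big(\kappa+(1+\sqrt\kappa)^2\big)$.

(ii) Let $E$ be the linear map that sends a vector with blocks $(\Psi_k),(\Xi_k)$ to $(\mathcal B^\top\Xi_{k+1}-\mathcal G\Psi_k)_k$. Then $\|E\|_2\le\bar g$, and $\|E\Lambda(z)-e(z)\|\le C\varepsilon^*$ for every window in $\Omega$. Each column of $E\tilde H$ therefore has norm at most $C\eta$. Applying $E$ to $\Lambda(z)+\sigma=\tilde H\alpha$ gives
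$$\|e(z)\|\le C\eta(1+\sqrt T\|\alpha\|)+\bar g\|\sigma\|.$$
Square this inequality and use (3). ∎

Let $V(\Xi)$ be the least cost $\sum_{k<L}\ell(u_k,y_k)$ of steering (1) from $\Xi$ to $0$ in $L$ steps with inputs in $\mathcal U$. Fix $\bar V>0$ and put $\mathbb V=\{\Xi\in\mathcal X:V(\Xi)\le\bar V\}$.

**Assumption 2.** Every finite trajectory from $\mathcal X$ to the origin, with inputs in $\mathcal U$ and cost at most $2\bar V$, stays in $\mathcal X$.

This holds if $2\bar V\le\sigma_{\min}(Q)b^2$. It also holds if $\mathcal X$ is invariant under inputs in $\mathcal U$.

**Theorem 1.** *Let Assumption 2 hold. There are $\mu_0\ge1$, $\rho_0,C>0$ and $\varrho\in(0,1)$, depending only on the system and on $\mathcal U,b,Q,R,L,\bar V$, with the following property.*

*Take any dictionary and data satisfying Assumption 1, and use (3) with $\mu\ge\mu_0$ and $\rho\le\rho_0$. Suppose that $\Xi_0\in\mathbb V$ and that the preceding $d$ inputs and outputs lie in $\mathcal U$ and $[-b,b]^m$. Then (2) is feasible at every update, and*
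$$\|\Xi_t\|\le C\varrho^t\|\Xi_0\|+C\sqrt{\mu(1+\kappa)}\;\eta\qquad\text{for all }t\ge0. \tag{4}$$

*Proof.* We use a deadbeat continuation and the model-based value function, as Berberich et al. (2021, 2022) do for linear systems.

There is $\delta>0$ such that, from $\|\Xi\|\le\delta$, the feedback $u=\gamma(\Xi,0)$ is admissible and reaches the origin in $d$ steps at cost at most $C\|\Xi\|^2$. Hence $V(\Xi)\le C\|\Xi\|^2$ on $\mathbb V$. The first $d$ stage costs of any trajectory from $\Xi$ sum to at least $\sigma_{\min}(Q)\|\Xi\|^2$. Fix $\theta\in(0,1/4]$ with $\sigma_{\min}(Q)\|\Xi\|^2\ge4\theta V(\Xi)$ on $\mathbb V$.

Suppose that the hypotheses on the initial condition hold at an update time $t$, and write $V_t=V(\Xi_t)$. The true past followed by an optimal trajectory for $V_t$ belongs to $\mathcal Z_0$. Replace its past outputs by their measurements. By Lemma 1(i), the resulting window is feasible and
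$$J_t^*\le V_t+C\rho.$$

Let $\bar z^*$ be a minimizer, and let $\breve\Xi_k$ be the true response to its inputs from $\breve\Xi_{-d}=\Xi_{t-d}$. Both state sequences lie in a fixed compact set, and they start at most $Cw^*$ apart. Lipschitz continuity, $w^*\le\eta$ and Lemma 1(ii) give
$$\Delta^2:=\max_k\|\breve\Xi_k-\bar\Xi^*_k\|^2\le C\big(w^{*2}+\|e(\bar z^*)\|^2\big)\le C(V_t/\mu+\rho).$$
For large $\mu_0$ and small $\rho_0$ we obtain $\|\breve\Xi_L\|\le\Delta\le\delta$. Appending $d$ deadbeat steps yields a trajectory from $\Xi_t$ to the origin. By Young's inequality, and after increasing $\mu_0$, its cost is at most
$$(1+\theta)J_t^*+C\Delta^2\le(1+2\theta)V_t+C\rho. \tag{5}$$
Its first $d$ steps are those of the closed loop and cost at least $4\theta V_t$. Its last $L$ steps are admissible for $V_{t+d}$. Therefore
$$V_{t+d}\le(1-2\theta)V_t+C\rho. \tag{6}$$
For small $\rho_0$, the right sides of (5) and (6) are at most $2\bar V$ and $\bar V$, respectively. By Assumption 2, the hypotheses hold again at time $t+d$. Iterating (6) proves (4) at the update times, and (5) bounds the states in between. ∎

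The next lemma shows that $\kappa=O(r)$ can always be achieved. Its determinant argument is known from rectangular maximum-volume submatrices (Mikhalev and Oseledets, 2018).

**Lemma 2.** *Let $D=\dim\operatorname{span}\Lambda(\mathcal Z_0)$, so that $D\le Cr$. There is a single trajectory in $\Omega$ with $\kappa\le T\le2D(L+2d)$.*

*Proof.* Work in $\operatorname{span}\Lambda(\mathcal Z_0)$. Choose $a_1,\dots,a_{2D-1}$ in the compact set $\Lambda(\mathcal Z_0)$ to maximize the determinant of $A=\sum_j a_ja_j^\top$. For any further $a\in\Lambda(\mathcal Z_0)$, put $A'=A+aa^\top$.

The numbers $x^\top A'^{-1}x$, taken over these $2D$ vectors, sum to $D$. One of them is thus at most $1/2$. Deleting that vector and using maximality gives
$$\det A\ge\tfrac12\det A'=\tfrac12(1+a^\top A^{-1}a)\det A.$$
Hence $a^\top A^{-1}a\le1$, so $a$ is a combination of the $a_j$ with coefficient norm at most one.

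Pad the outputs of each chosen window with zeros to length $L+2d$, and concatenate them. Inputs computed from $\gamma$ turn this output sequence into a trajectory in $\Omega$. Its Hankel matrix contains every $a_j$. ∎

**Corollary 1.** *Let Assumptions 1 and 2 hold with $w^*=0$, for a sequence of dictionaries with $\sqrt r\,\varepsilon^*\to0$. Use any data with $\kappa=O(r)$, and use (3) with $\mu=\mu_0$. Then (4) eventually holds on the fixed region $\mathbb V$, with ultimate bound $O(\sqrt r\,\varepsilon^*)$.*

If $\Omega$ is a box and $\Phi$ is analytic, this covers polynomials of growing degree and tensor-product splines of order $q>(n+m)/2$. The experiment in Lemma 2 depends on the system. The experiments considered next do not.

### 3.2 The regularizer for spline dictionaries

From now on all $d_i=1$, so $n=m$ and $y_{k+1}=\Phi(u_k,y_k)$. We take $\mathcal U=\mathcal U'=\mathcal X=\mathbb I:=[-1,1]^m$ and fix an order $q\ge2$.

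**Assumption 3.** Each $\phi_i=\phi_i(u_i,y)$ is smooth on $[-1,1]\times\mathbb I$, with $\partial_{u_i}\phi_i>0$ and $\phi_i(\pm1,y)=\pm1$. Define smooth functions $\beta_{ij}$ by the chain rule
$$\partial_{u_i}^q\big[P(\phi_i(u_i,y))\big]=\sum_{j=1}^{q-1}\beta_{ij}(y,v)P^{(j)}(v),\qquad v=\phi_i(u_i,y), \tag{7}$$
for polynomials $P$ of degree less than $q$. For every $i$ and every $v\in[-1,1]$, the functions $\beta_{i1}(\cdot,v),\dots,\beta_{i,q-1}(\cdot,v)$ are linearly independent on $\mathbb I$.

For $q=2$, the last condition says that $\partial_{u_i}^2\phi_i$ does not vanish identically on any level set of $\phi_i$. Section 4 gives systems satisfying it for all $q$.

**Assumption 4.** There is no noise. The offline trajectory starts in $\mathbb I$, and its inputs are independent with a common density $p$ that is supported on $\mathbb I$ and smooth and positive there.

The offline outputs then form a Markov chain with a smooth positive transition density on $\mathbb I\times\mathbb I$. By Doeblin's theorem, the chain is uniformly geometrically ergodic. Its stationary density $\pi$ is smooth and positive. Put
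$$\nu(u,y)=p(u)\pi(y),\qquad \mathcal PU(y)=\int U(\Phi(u,y))\,p(u)\,du.$$
Smoothness of the transition density gives
$$\|\mathcal PU\|_{C^q}\le C\|U\|_{L^2}. \tag{8}$$

For $1/h\in\mathbb N$, let $S$ and $S_2$ be the spaces of tensor-product splines on $\mathbb I$ and $\mathbb I^2$ with knots $h\mathbb Z$, degree $q-1$ in each variable, and smoothness $C^{q-2}$. The dictionary $\Psi$ is a basis of $S_2$, so $r\asymp h^{-2m}$. As in Alsalti et al. (2022a), $\mathcal G\Psi$ is the $L^2(\Omega)$ projection of $\Phi$. We let $\varepsilon^*$ be its uniform error.

We use three standard facts about these splines on a cube of dimension $j$ (Schumaker, 2007).

- **(S1)** A spline $g$ with B-spline coefficients $x$ satisfies $\|g\|_{L^a}\asymp h^{j/a}\|x\|_a$ for $1\le a\le\infty$. Also $\|g\|_{L^\infty}\le Ch^{-j/a}\|g\|_{L^a}$, and the same holds for its piecewise derivatives.
- **(S2)** For $1\le l\le q$, every $f\in W^{l,\infty}$ is within $Ch^l\|f\|_{W^{l,\infty}}$ of a spline in $L^\infty$.
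- **(S3)** For a fixed positive continuous weight, the orthogonal projection onto the splines is bounded in $L^\infty$, uniformly in $h$.

Fact (S3) holds because the Gram matrix couples only nearby B-splines and is well conditioned by (S1). The entries of its inverse therefore decay exponentially (Demko et al., 1984).

The first lemma says that a spline composed with the dynamics cannot be much closer than $h^q$ to a spline.

**Lemma 3.** *Let Assumptions 3 and 4 hold. Let $g\in S$ with $\int g\pi=0$, let $\omega\in C^q(\mathbb I)$, and let $\psi$ be continuous with $\psi(\cdot,y)\in S$ for every $y$. For small $h$,*
$$\|g\|_{W^{q-1,2}}\le C\big(h^{-q}\|(g+\omega)\circ\Phi-\psi\|_{L^2}+\|\omega\|_{C^q}\big).$$

*Proof.* Put $F=(g+\omega)\circ\Phi-\psi$ and use the coordinates $(v,y)$, where $v=\Phi(u,y)$. Fix $i$, the coordinates $v_l$ for $l\ne i$, and a knot interval $J$ of $v_i$ with midpoint $v_J$. On $J$, the function $g$ is a polynomial $P$ of degree less than $q$. The vector $a=(P^{(j)}(v_J))_{j=1}^{q-1}$ does not depend on $y$, and $|P^{(j)}-a_j|\le Ch\|a\|$ on $J$.

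For each $y$, the preimage of $J$ under $\phi_i(\cdot,y)$ contains an interval $J'$ of length $ch$ without interior knots. On $J'$ we have $\partial_{u_i}^q\psi=0$. Hence (7) gives
$$\Big|\partial_{u_i}^qF-\sum_j\beta_{ij}(y,v_J)a_j\Big|\le C(h\|a\|+\|\omega\|_{C^q})\quad\text{on }J'.$$
Apply the mean value theorem to $q$-th differences with step $|J'|/(2q)$, and integrate their squares over the left half of $J'$. This yields
$$h^{2q+1}\inf_{J'}|\partial^q_{u_i}F|^2\le C\int_{J'}F^2\,du_i\le C\int_JF^2\,dv_i.$$
Consequently,
$$h\Big|\sum_j\beta_{ij}(y,v_J)a_j\Big|^2\le Ch^{-2q}\int_JF^2\,dv_i+Ch\big(h^2\|a\|^2+\|\omega\|_{C^q}^2\big).$$
Integrate over $y$. By Assumption 3 and compactness in $v_J$, the left side becomes at least $ch\|a\|^2$, which absorbs the term $Ch^3\|a\|^2$. Since $\int_J|P^{(j)}|^2\le Ch\|a\|^2$, summing over $J$ and integrating over the remaining $v_l$ gives the claimed bound for each $\|\partial_i^jg\|_{L^2}$ with $1\le j\le q-1$.

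Poincaré's inequality bounds $\|g\|_{L^2}$. On a cube, these norms also control the mixed derivatives of total order at most $q-1$, by coordinatewise extension and the Fourier transform. ∎

Taking for $g$ a centered coordinate function shows that $\varepsilon^*\ge ch^q$. With (S2) and (S3), we obtain
$$\varepsilon^*\asymp h^q,\qquad \sqrt r\,\varepsilon^*\asymp h^{q-m}. \tag{9}$$

Eliminating $\alpha$ turns a quadratic regularizer into a quadratic form in the lifted window (compare Klädtke and Schulze Darup, 2023). Such forms are inverse Christoffel functions, which reflect both the support and the density of the data (Lasserre and Pauwels, 2019). We need to know which of these two effects dominates.

Let $\mathbb E$ refer to a stationary random window. Put $f_\xi(z)=\xi^\top\Lambda(z)$ and
$$\mathcal K_\tau(z)=\sup\{f_\xi(z)^2:\ \mathbb Ef_\xi^2+\tau\|\xi\|^2\le1\}.$$
We use $\tau=0$ with any basis, and $\tau>0$ only when $\Psi$ is orthonormal in $L^2(\nu)$.

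Let $S_2^0=\{\psi\in S_2:\int\psi(u,\cdot)p(u)\,du=0\}$. Let $\mathcal M$ be the space of vectors $\xi$ whose state blocks vanish and whose dictionary blocks represent functions $\psi_k\in S_2^0$. For such $\xi$, the terms $\psi_k(u_k,y_k)$ are martingale differences, so $\mathbb Ef_\xi^2=\sum_k\|\psi_k\|_{L^2(\nu)}^2$. Define
$$\mathcal N(z)=\sup\{f_\xi(z)^2:\xi\in\mathcal M,\ \mathbb Ef_\xi^2\le1\},$$
$$\chi_h(\zeta)=\sup\{\psi(\zeta)^2:\psi\in S_2,\ \|\psi\|_{L^2(\nu)}\le1\}.$$
The orthogonal complement of $S_2^0$ in $S_2$ consists of the splines in $y$ alone. Thus (S1) gives
$$\mathcal N(z)=\sum_{k=-1}^{L-1}\chi_h(u_k,y_k)+O(h^{-m})\asymp h^{-2m}. \tag{10}$$
The sum in (10) does not test whether $z$ obeys the dynamics. Part (ii) of the next lemma shows that it is nevertheless the leading term when $q<m$.

**Lemma 4.** *Let Assumptions 3 and 4 hold, and let $h$ be small.*

*(i) Every $z\in\mathcal Z_0$ satisfies $\mathcal K_0(z)\le\mathcal N(z)+Ch^{-m-2}$.*

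*(ii) If $q<m$, then every $z\in\mathcal Z$ satisfies, uniformly in $\tau$,*
$$\mathcal N(z)\le(1+\tau)\mathcal K_\tau(z)\le\mathcal N(z)+Ch^{1-2m}.$$

*Proof.* The form $\mathbb Ef_\xi^2+\tau\|\xi\|^2$ is positive definite on $\mathcal M$, where it equals $(1+\tau)\mathbb Ef_\xi^2$. Hence $\mathcal K_\tau$ is the sum of $\mathcal N/(1+\tau)$ and the corresponding supremum over the orthogonal complement of $\mathcal M$ for this form. Fix $\xi$ in that complement with $\mathbb Ef_\xi^2+\tau\|\xi\|^2\le1$. We must bound $f_\xi(z)^2$.

*Step 1: martingale decomposition.* Since $S$ contains the affine functions, we can write, for all windows,
$$f_\xi(z)=\bar f+\sum_{k=-1}^{L-1}\psi_k(u_k,y_k)+\sum_{k=-1}^{L}g_k(y_k). \tag{11}$$
Here $\bar f$ is constant, $\psi_k\in S_2^0$, $g_k\in S$ and $\int g_k\pi=0$. Starting from $U_{L+1}=0$, define
$$U_k=g_k+\mathcal PU_{k+1},\qquad W_k=U_{k+1}\circ\Phi-\mathcal PU_{k+1},\qquad D_k=\psi_k+W_k.$$
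On $\mathcal Z_0$, the sum (11) becomes
$$f_\xi(z)=\bar f+U_{-1}(y_{-1})+\sum_{k=-1}^{L-1}D_k(u_k,y_k). \tag{12}$$
The terms of (12) are orthogonal under $\mathbb E$. Therefore $|\bar f|$, $\|U_{-1}\|_{L^2}$ and all $\|D_k\|_{L^2}$ are at most $C$.

Let $\Pi$ be the $L^2(\nu)$ projection onto $S_2$. It commutes with averaging over $u$, so $\Pi W_k\in S_2^0$. Orthogonality of $\xi$ to $\mathcal M$ means that $D_k+\tau\psi_k$ is orthogonal to $S_2^0$. Thus
$$(1+\tau)\psi_k=-\Pi W_k. \tag{13}$$
By (S3) and (11), every $z\in\mathcal Z$ satisfies
$$|f_\xi(z)|\le|\bar f|+C\max_k\|g_k\|_{L^\infty}. \tag{14}$$

*Step 2: regularity.* For $0\le k\le L$, the function $D_{k-1}$ differs from $(g_k+\mathcal PU_{k+1})\circ\Phi$ by a spline in $u$. Lemma 3 and (8) give $\|g_k\|_{W^{q-1,2}}\le C(h^{-q}+\|U_{k+1}\|_{L^2})$. By backward induction,
$$\|g_k\|_{W^{q-1,2}}+\|U_k\|_{L^2}\le Ch^{-q},\qquad0\le k\le L. \tag{15}$$
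By (8), (15) and (S2), the function $\mathcal PU_0$ is uniformly within $C$ of a spline. The same is then true of $U_{-1}$. Since $\|U_{-1}\|_{L^2}\le C$, (S1) yields
$$\|U_{-1}\|_{L^\infty}\le Ch^{-m/2}. \tag{16}$$

*Step 3: proof of (i).* By (15), (8) and (S1), we have $\|W_k\|_{W^{q-1,\infty}}\le Ch^{-q-m/2}$. For $\tau=0$, (13) gives $D_k=W_k-\Pi W_k$. Hence (S2) and (S3) imply $\|D_k\|_{L^\infty}\le Ch^{-1-m/2}$. Inserting this and (16) into (12) proves (i).

*Step 4: proof of (ii).* Here $m\ge q+1\ge3$. Define $a\in(1,\infty)$ by $m/a=m-q-\frac12$. Since $m/a\ge m/2-(q-1)$, the Sobolev embedding $W^{q-1,2}\subset L^a$ holds. By (S1) and (15),
$$\|g_k\|_{L^\infty}\le Ch^{-m/a}h^{-q}=Ch^{1/2-m},\qquad 0\le k\le L.$$
By (16), the same bound holds for $g_{-1}=U_{-1}-\mathcal PU_0$. Now (14) gives $f_\xi(z)^2\le Ch^{1-2m}$, which proves (ii) for $\tau\le1$.

For $\tau>1$, orthonormality and $\|\xi\|^2\le1/\tau$ give $|\bar f|+\|g_k\|_{L^2}\le C\tau^{-1/2}$. Then (S1) and (14) yield $f_\xi(z)^2\le Ch^{-m}/\tau$, which suffices. ∎

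It remains to see how $\chi_h$ depends on the data density.

**Lemma 5.** *There is $\chi_*>0$ such that every sequence $\zeta_h\to\zeta$ in $\mathbb I^2$ satisfies*
$$\liminf_{h\to0}h^{2m}\chi_h(\zeta_h)\ge\chi_*/\nu(\zeta).$$
*For every interior point $\zeta$, some sequence $\zeta_h\to\zeta$ satisfies $h^{2m}\chi_h(\zeta_h)\to\chi_*/\nu(\zeta)$.*

*Proof.* Consider the square-integrable splines of order $q$ on $\mathbb R^{2m}$ with integer knots. Let $\chi(x)$ be the supremum of $g(x)^2$ over their $L^2$ unit ball. By (S1), $\chi$ is positive and continuous, and it is periodic. Let $\chi_*=\chi(x_*)$ be its minimum.

Write $\zeta_h=h(j_h+x_h)$ with $j_h\in\mathbb Z^{2m}$ and $x_h\in[0,1]^{2m}$. Along any subsequence on which $x_h\to x$, test with $g(\cdot/h-j_h)$, where $g$ attains $\chi(x)$. By the reverse Fatou lemma, its squared $L^2(\nu)$ norm is at most $h^{2m}(\nu(\zeta)+o(1))$. This proves the lower bound.

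For interior $\zeta$, choose $\zeta_h=h(j_h+x_*)\to\zeta$. Let $\psi_h$ attain $\chi_h(\zeta_h)$ and put $g_h=h^m\psi_h(h(j_h+\cdot))$. These splines are uniformly bounded by (S1), and their domains exhaust $\mathbb R^{2m}$. Every subsequence thus has a further subsequence converging locally uniformly to a spline $g$. Fatou's lemma gives $\nu(\zeta)\int g^2\le1$. Along that subsequence,
$$h^{2m}\chi_h(\zeta_h)=g_h(x_*)^2\to g(x_*)^2\le\chi_*/\nu(\zeta).\qquad∎$$

### 3.3 The threshold

Let $\mathcal E$ be the set of input-output pairs that cannot be made both cheaper and more frequent in the data:
$$\mathcal E=\{\zeta\in\mathbb I^2:\ \text{no }\zeta'\in\mathbb I^2\text{ has }\ell(\zeta')<\ell(\zeta)\text{ and }\nu(\zeta')>\nu(\zeta)\}.$$
We treat two implementations of (2):

- **(a)** $\Psi$ is the B-spline basis, and $s=\varepsilon^*\|\mathcal G^\dagger\|_\infty$ as in Alsalti et al. (2022a).
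- **(b)** $\Psi$ is orthonormal in $L^2(\nu)$, and the slack bound is dropped ($s=\infty$).

**Theorem 2.** *Let Assumptions 3 and 4 hold, and use (a) or (b). Put $\bar m=\max\{m,3/2\}$, and let $h\to0$ with $Th^{4\bar m}\to\infty$. There are numbers $\delta_h\to0$ such that, with probability tending to one, $\kappa\le Ch^{-2\bar m}$ and the following holds.*

*(i) Let $q>m$, and choose $\lambda_\alpha,\lambda_\sigma$ by (3) with $\mu=\mu_0$. For every $(u_{-1},y_{-1})\in\mathbb I^2$, the closed loop satisfies*
$$\|y_t\|\le C\varrho^t\|y_0\|+Ch^{q-\bar m}.$$

*(ii) Let $q<m$. For all $\lambda_\alpha,\lambda_\sigma>0$ and all past measurements in $\mathbb I^2$, problem (2) is feasible, and every minimizer satisfies*
$$\operatorname{dist}\big((\bar u_k^*,\bar y_k^*),\mathcal E\big)\le\delta_h,\qquad0\le k<L.$$
*In particular, if $p$ attains its maximum only at $0$, the applied input satisfies $\|u_t\|\le\delta_h$ for all $t\ge0$.*

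*Proof. Step 1: finite data.* Let $\Sigma=\mathbb E\Lambda\Lambda^\top$ and $\hat\Sigma=HH^\top/T$. By (10) and Lemma 4(i), $\mathcal K_0\le Ch^{-2\bar m}$ on $\mathcal Z_0$. Whenever $\mathcal K_0(z)$ is finite, $\Lambda(z)$ lies in the range of $\Sigma$. Working on that range, we have $\mathcal K_0(z)=\|\Sigma^{-1/2}\Lambda(z)\|^2$.

For the data windows $z_j$, put $X_j=\Sigma^{-1/2}\Lambda(z_j)\Lambda(z_j)^\top\Sigma^{-1/2}-I$. These matrices have stationary mean zero and Frobenius norm at most $Ch^{-2\bar m}$. By uniform ergodicity, the expected inner product of $X_j$ and $X_{j+l}$ is at most $Ce^{-cl}h^{-4\bar m}$. The mean square norm of $T^{-1}\sum_jX_j$ is therefore at most $Ch^{-4\bar m}/T$.

By Markov's inequality, there are $\vartheta_h\to0$ such that
$$(1-\vartheta_h)\Sigma\preceq\hat\Sigma\preceq(1+\vartheta_h)\Sigma \tag{17}$$
with probability tending to one. We assume (17) from now on. It gives $\kappa\le Ch^{-2\bar m}$.

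*Step 2: proof of (i).* The cube is invariant, and every state in it can be steered to zero in one admissible step. Hence Assumption 2 holds, with $\mathbb V=\mathbb I$ for large $\bar V$. By (9), $\rho\le Ch^{2(q-\bar m)}\to0$, so Theorem 1 applies.

*Step 3: the regularizer for $q<m$.* We claim that
$$\mathcal R(z)=\lambda\,(1+o(1))\,\mathcal N(z), \tag{18}$$
where $\lambda>0$ does not depend on $z$, and the $o(1)$ term is uniform in $z\in\mathcal Z$ and in both weights.

In case (b), minimizing over $\alpha$ and $\sigma$ gives
$$\mathcal R(z)=\frac{\lambda_\alpha}{T}\Lambda(z)^\top(\hat\Sigma+\tau I)^{-1}\Lambda(z),\qquad\tau=\frac{\lambda_\alpha}{T\lambda_\sigma}.$$
Thus (18) follows from (17), (10) and Lemma 4(ii).

In case (a), the same three facts show that $\sigma=0$ is feasible for every $z\in\mathcal Z$. They also give the upper bound in (18), with $\lambda=\lambda_\alpha/T$.

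For the lower bound we first estimate $s$. The entries of $\mathcal G$ are bounded by (S1) and (S3). The components of $\Phi$ are linearly independent, so (S1) gives $\mathcal G\mathcal G^\top\succeq crI$ for small $h$. Hence $\|\mathcal G^\dagger\|_\infty\le C/r$ and $rs\le C\varepsilon^*$.

Let $\xi\in\mathcal M$ satisfy $\mathbb Ef_\xi^2=1$ and $f_\xi(z)=\sqrt{\mathcal N(z)}$. By (S1), $\|\xi\|_1\le C\sqrt r\|\xi\|\le Cr$. For any feasible $(\alpha,\sigma)$, put $A=\sqrt T\|\alpha\|\ge\|\alpha\|_1$. Then
$$\sqrt{\mathcal N(z)}=\xi^\top H\alpha-\xi^\top\sigma\le\sqrt{1+\vartheta_h}\,A+C\varepsilon^*(1+A).$$
Thus $A^2\ge(1-o(1))\mathcal N(z)$, which completes the proof of (18).

*Step 4: an exchange argument.* Suppose that no sequence $\delta_h$ as in (ii) exists. Then there are an index $k$ and a sequence $h\to0$, with data satisfying (17) and with weights, measurements and minimizers, such that $(\bar u_k^*,\bar y_k^*)\to\zeta\notin\mathcal E$. By continuity, some interior point $\zeta'$ has $\ell(\zeta')<\ell(\zeta)$ and $\nu(\zeta')>\nu(\zeta)$.

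Replace this one pair by the points $\zeta_h'\to\zeta'$ of Lemma 5. The new window satisfies the initial and terminal constraints, and its stage cost is smaller for small $h$. By (10) and Lemma 5, $\mathcal N$ decreases by at least $ch^{-2m}$, while $\mathcal N\le Ch^{-2m}$. By (18), $\mathcal R$ decreases as well. This contradicts optimality.

Finally, suppose that $p$ is maximal only at $0$. Then $(0,y)$ is cheaper and more frequent than $(u,y)$ for every $u\ne0$, so $\mathcal E\subseteq\{0\}\times\mathbb I$. ∎

By (9), the two parts of Theorem 2 are exactly the cases $\sqrt r\,\varepsilon^*\to0$ and $\sqrt r\,\varepsilon^*\to\infty$. In the second case, the regularizer charges more for visiting a less frequently sampled region than for violating the dynamics. The weights scale both charges together, so tuning cannot reverse this preference.

**Remark 2.** The failure occurs although $\kappa$ has optimal order. The minimum-norm representations of the columns of $H$ have squared norms summing to $\operatorname{rank}H$, which is at least $r$ under (17). Hence $r\le\kappa\le Cr$ in part (ii).

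**Remark 3.** An indirect scheme with the same dictionary has no such threshold. Let $\hat\Phi$ be the least-squares spline fit to the data, and replace $\mathcal R$ by $\mu\sum_k\|y_{k+1}-\hat\Phi(u_k,y_k)\|^2$. For fixed $h$, $\hat\Phi\to\Pi\Phi$ almost surely as $T\to\infty$. For sufficiently long records, its uniform error is therefore $O(h^q)$ by (S2) and (S3). Both inequalities of Lemma 1 then hold with $\eta=Ch^q$ and $\rho=\mu\eta^2$. The proof of Theorem 1 gives the ultimate bound $O(h^q)$ for every $m$.

## 4. Example

Let $a_1,\dots,a_m$ be smooth functions, each nonconstant on $\mathbb I$, with $|a_i|<1$ and $a_i(0)=0$. Consider
$$\phi_i(u_i,y)=\frac{u_i+a_i(y)}{1+a_i(y)u_i},\qquad|u_i|\le1, \tag{19}$$
continued by $\phi_i=u_i$ for $|u_i|>1$. Each $\phi_i(\cdot,y)$ is an increasing diffeomorphism of $[-1,1]$.

To check the rest of Assumption 3, drop the index $i$ and write $v=\phi(u,y)$. Then
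$$\phi(u+x,y)-v=\frac{Ax}{1-Bx},\qquad A=\frac{1-a^2}{(1+au)^2},\qquad\frac BA=\frac{-a}{1-av}.$$
Expanding in $x$ gives
$$\beta_j(y,v)=\frac{q!}{j!}\binom{q-1}{j-1}A^q\Big(\frac BA\Big)^{q-j}.$$
For fixed $v$, the ratio $B/A$ is a nonconstant continuous function of $y$, so its powers are linearly independent. Assumption 3 thus holds for every $q$.

Now take $a_i(y)=\frac12\sin(\pi y_i)$ and $p(u)\propto e^{-\|u\|^2}$ on $\mathbb I$. The origin is unstable without control, and the input $u_i=-a_i(y)$ reaches it in one step. If $y_i\in[0.4,0.6]$ and $|u_i|\le0.05$, then $a_i\in[0.475,0.5]$ and
$$|\phi_i-a_i|=\frac{|u_i|(1-a_i^2)}{1+a_iu_i}\le0.04.$$
So $[0.4,0.6]^m$ is invariant under all inputs with $\|u\|_\infty\le0.05$.

Let $m=3$ and $T/r^2\to\infty$. With probability tending to one, Theorem 2 gives the following outcomes.

| Dictionary | $\varepsilon^*$ | $\sqrt r\,\varepsilon^*$ | Closed loop |
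|---|---|---|---|
| Cubic ($q=4$) | $\asymp h^4$ | $\asymp h$ | Ultimate bound $O(h)$ from the whole cube, with weights (3) |
| Multilinear ($q=2$) | $\asymp h^2$ | $\asymp h^{-1}$ | Never leaves $[0.4,0.6]^3$ once there, for any weights |

The example also shows that the exponent $1/2$ in Corollary 1 cannot be lowered. Given $\theta<1/2$, take $m=q+1$ with $q/(2q+2)>\theta$. Then $\kappa=O(r)$ and $r^\theta\varepsilon^*\to0$, yet the closed loop remains trapped in $[0.4,0.6]^m$.

## 5. Conclusions

We showed that robust data-driven predictive control of feedback linearizable systems converges under dictionary refinement if $\sqrt r\,\varepsilon^*\to0$, the data are noise-free with $\kappa=O(r)$, and the weights are scaled as in (3). Such data always exist, even when persistency of excitation is impossible. For the systems and experiments of Theorem 2, accuracy alone is insufficient: beyond the threshold, the optimizer is governed by the stage cost and the data density.

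The negative result covers relative degree one, independent random inputs and the two stated implementations. It does not exclude success with specially designed data or other regularizers. The borderline case $q=m$ and the exact threshold for higher relative degrees remain open.
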